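# Adding One Neuron Without a Skip Connection: A Sharp Threshold for Eliminating Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Sun, Lee and Srikant removed all bad local minima of a binary classifier by adding one exponential neuron with a skip connection, or one such neuron to each of the $L$ hidden layers. We determine how far the second construction can be improved for networks whose activation is smooth with positive derivative. For $L\ge5$, exactly $L-3$ layers need an exponential neuron. However, a single neuron $\operatorname{sgn}(z)|z|^p$ suffices, with no skip connection, if $p<1/\lfloor (L-1)/2\rfloor$. This threshold is sharp.

## 1 Introduction

The training loss of a nonlinear network can have bad local minima, even when the network is very wide [1, 2]. Liang, Sun, Lee and Srikant [3] showed that one exponential neuron and a regularizer remove all of them. That neuron reads the input and writes to the output, so it bypasses the entire network. To avoid the bypass, they gave a second construction, with one exponential neuron in every hidden layer. It is natural to ask whether a cost proportional to the depth is necessary.

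Later works improved the result in other directions. Kawaguchi and Kaelbling [4] treated general losses and several outputs, while keeping the skip connection. Sohl-Dickstein and Kawaguchi [5] modified the loss in place of the network. Both works point out that descent methods may diverge on the new landscape. Divergence is excluded in [6], using more neurons than samples. Other results on deep networks need a width [7], or a number of skip connections [8], that grows with the sample size. To our knowledge, the count of $L$ added neurons in [3] has been neither reduced nor bounded from below for strictly increasing activations.

### 1.1 Our Contributions

We consider fully connected networks of arbitrary widths whose activation is $C^2$ with positive derivative, such as tanh, sigmoid and softplus. The number of special neurons needed for this class depends on their smoothness.

- **One neuron can suffice.** A neuron $\operatorname{sgn}(z)|z|^p$ in layer $L-1$, with weight decay on its incoming weights, eliminates all bad local minima if $p<1/\lfloor(L-1)/2\rfloor$. For $L\ge5$ and larger $p\le1$, it fails in every layer and under every regularizer that is minimized by switching the neuron off.
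- **Smooth neurons are needed almost everywhere.** For $L\ge5$, exponential neurons in $L-3$ layers are sufficient and necessary. The lower bound holds for every $C^1$ special neuron with positive derivative.
- **A fixed cusp gives a logarithmic count.** For fixed $p<1$, the least number of neurons, placed in distinct layers, is $(1+o(1))\log L/\log(1/p)$.

Our upper bounds borrow two ideas from [3]: a symmetry forces the added neuron to be inactive, and perturbing an inactive neuron reveals the residuals. The second idea also appears in [9].

Section 2 sets up notation. Section 3 states the main results and Section 4 extends them. Section 5 explains the proof ideas and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

**Feed-forward networks.** For $x\in\mathbb R^d$, let $h_0=x$, $z_l=W_lh_{l-1}+b_l$ and $h_l=\sigma(z_l)$. The hidden layers are $l=1,\dots,L$, and the output is the scalar $f(x;\theta)=z_{L+1}$. We write $D_l=\operatorname{diag}\sigma'(z_l)$.

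**Special neurons.** We add one neuron with activation $\varphi$ to each layer in a set $S\subseteq\{1,\dots,L\}$, connected only to the adjacent layers. With tildes denoting the augmented network,
$$g_l=\varphi(v_l^\top\tilde h_{l-1}+\alpha_lg_{l-1}+\beta_l),\qquad \tilde z_{l+1}=W_{l+1}\tilde h_l+b_{l+1}+o_lg_l .$$
Here $g_l=0$ for $l\notin S$, and $\alpha_l$ is absent unless $l-1\in S$. The vector $\xi$ collects the added weights. The *cusp neuron* has activation $\varphi_p(z)=\operatorname{sgn}(z)|z|^p$.

**Loss and regularizer.** For samples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, let
$$L_n(\theta)=\sum_{i=1}^n\ell(-y_if(x_i;\theta)),\qquad \tilde L_n(\theta,\xi)=\sum_{i=1}^n\ell(-y_i\tilde f(x_i;\theta,\xi))+R(\xi).$$
We call $\xi$ *silent* if, for each $l\in S$, either $o_l=0$, or $\varphi(0)=0$ and $(v_l,\alpha_l,\beta_l)=0$. In that case $\tilde f=f$. The regularizer $R$ is *admissible* if it attains its minimum at a silent $\xi$. All norm penalties are admissible, including those of [3, 4].

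**Constants.** The positive constants $c,C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 3 Main Results

### 3.1 Assumptions

The first two assumptions are those of [3].

**Assumption 1 (Loss function).** The loss $\ell$ is $C^2$ and non-decreasing. Each of its critical points is a global minimizer, and each global minimizer is negative.

**Assumption 2 (Realizability).** Some $f(\cdot;\theta)$ classifies every sample correctly.

**Assumption 3 (Activation).** The activation $\sigma$ is $C^2$, and $\sigma'>0$ everywhere.

Some condition like Assumption 3 is needed to spare even one layer. If $\sigma$ is constant on an interval, as ReLU is, then a layer with no special neuron can be made constant on the data for an open set of parameters. For a convex loss, predicting $0$ on two oppositely labeled samples is then a bad local minimum.

### 3.2 Main Results

We first show that one neuron can replace the $L$ neurons of [3, Theorem 2].

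**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $L\ge2$, $S=\{L-1\}$, $\varphi=\varphi_p$ and $R=\lambda(\|v_{L-1}\|^2+\beta_{L-1}^2)$, where $\lambda>0$ and $0<p<1$. If*
$$p\,\lfloor (L-1)/2\rfloor<1,$$
*then every local minimum $(\theta^*,\xi^*)$ of $\tilde L_n$ is global. Moreover, $\xi^*$ is silent, and $\theta^*$ minimizes $L_n$ and has zero training error.*

**Remarks:** (i) There is no condition on the widths, on the ranks of the weight matrices, or on the sample size. (ii) Local minima exist whenever $\ell$ attains its minimum: scale up the output of a correct classifier and take $\xi=0$. (iii) As in [3], the loss is not coercive, and we make no claim about the convergence of algorithms.

The lower bound applies to a general class of special neurons.

**Definition 1.** Let $0<p\le1$. A continuous, strictly increasing $\varphi$ is *$p$-regular* if, on each bounded interval, all subintervals $I\subseteq I'$ satisfy
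$$c\,\frac{|I|}{|I'|}\le\frac{|\varphi(I)|}{|\varphi(I')|}\le C\Big(\frac{|I|}{|I'|}\Big)^p .$$

Every $C^1$ function with positive derivative is $1$-regular. The cusp $\varphi_p$ is $p$-regular. Indeed, $|\varphi_p(I)|$ is within constant factors of $|I|(\max_I|z|)^{p-1}$, and $1\le\max_{I'}|z|/\max_I|z|\le3|I'|/|I|$.

**Theorem 2.** *Consider the architecture with $d=2$ and two ordinary neurons in each hidden layer. Let $\varphi$ be $p$-regular, let $S$ be any set of $k$ layers, and let $R$ be admissible. Suppose one of the following holds:*

- *(a) $k=1$, $L\ge5$ and $p\,\lfloor(L-1)/2\rfloor>1$;*
- *(b) $p=1$ and $k\le L-4$;*
- *(c) $p^k(L-k)>4(k+1)$.*

*Then there are a hinge loss $\ell(z)=\max\{1+z,0\}^\mu$ with $\mu>2$, a $C^\infty$ activation $\sigma$, and a dataset, satisfying Assumptions 1–3, for which $\tilde L_n$ has a non-global local minimum with positive training error.*

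**Remarks:** (i) Part (a) shows that the threshold in Theorem 1 is sharp. (ii) In (b), every $\mu\in(2,3)$ works, and the cubic hinge loss works if $k\le L-6$. (iii) The activation $\sigma$ is constructed in the proof. If $R$ is minimized at $\xi=0$, then $\sigma$ can be taken equal to tanh outside an arbitrarily short interval. This is because only a compact piece of its graph matters, and shrinking that piece is an affine change of parameters that fixes $\xi=0$.

## 4 Extensions

We say that a choice of special neurons *suffices* if, for all widths, some admissible regularizer makes every local minimum global whenever Assumptions 1–3 hold.

### 4.1 Exponential Neurons

The bound in Theorem 2(b) is attained.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $L\ge5$. Let $\varphi=\exp$, $S=\{1\}\cup\{4,\dots,L-1\}$ and $R=\lambda\sum_{l\in S}\|o_l\|^4$ with $\lambda>0$. Then the conclusions of Theorem 1 hold.*

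**Corollary 1.** *For $L\ge5$, the least number of layers in which an exponential neuron suffices is $L-3$.*

**Remark:** Placing several exponential neurons in a layer does not reduce this number, provided $R$ is minimal whenever all their outgoing weights vanish, as in [3]. This is proved in Appendix C.4.

### 4.2 Cusps with a Fixed Exponent

When cusp neurons are composed, their exponents multiply.

**Proposition 2.** *Suppose Assumptions 1–3 hold. Let $1\le k<L$, $0<p<1$, $\varphi=\varphi_p$ and $S=\{L-k,\dots,L-1\}$. Let $R=\lambda\sum_{l\in S}\|(v_l,\alpha_l,\beta_l)\|^q$ with $\lambda>0$ and $q>2p/(1-p)$; for $k=1$, $q>2p$ is enough. If $p^k\lfloor(L-k)/2\rfloor<1$, then the conclusions of Theorem 1 hold.*

Combining this with Theorem 2(c) gives the count.

**Corollary 2.** *For fixed $p<1$ and $L\to\infty$, the least number of neurons $\varphi_p$, in distinct layers, that suffices is $\log L/\log(1/p)+O(\log\log L)$.*

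## 5 Proof Idea

### 5.1 Important Lemmas

Without a skip connection, the special neuron sees only hidden features, and distinct samples may have equal features. The first lemma shows that separating them costs one small factor for every *two* layers. We say that layer $l$ has *separation $\Delta$* if $\|h_l(x_i)-h_l(x_1)\|\ge\Delta$ for all $i\ne1$.

**Lemma 1.** *Suppose Assumption 3 holds and the inputs are distinct.*

*(i) An arbitrarily small perturbation of layers $1,\dots,m$ gives layer $m$ positive separation.*

*(ii) Suppose layer $j-1$ has positive separation and $W_{j+1},\dots,W_m$ are nonzero. For all small $\varepsilon>0$, an $O(\varepsilon)$ perturbation of layers $j,\dots,m$ gives layer $m$ separation $c\,\varepsilon^{\lceil(m-j+1)/2\rceil}$.*

The second lemma shows that a cusp magnifies a small separation.

**Lemma 2.** *Let $0<p<1$ and $0<\Delta\le1$. Suppose $|t_i-t_1|\ge\Delta$ for $i\neq1$, and $\sum_i|\omega_i|\le B|\omega_1|$. Then some $\beta\in[t_1-1,t_1+1]$ satisfies*
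$$\Big|\sum_i\omega_i\varphi_p(t_i-\beta)\Big|\ge c(p,B)\,|\omega_1|\,\Delta^p .$$

### 5.2 Proof Sketch of Theorem 1

At a local minimum, a perturbation of $\theta$ of size $\varepsilon$ raises the loss by $O(\varepsilon^2)$. It can separate the features in layer $L-2$ by order $\varepsilon^r$, where $r=\lfloor(L-1)/2\rfloor$. If a residual is nonzero, a cusp neuron of amplitude $\varepsilon$ then lowers the loss by order $\varepsilon^{1+pr}$. The gain exceeds the cost when $pr<1$.

### 5.3 Proof Sketch of Theorem 2

We arrange groups of oppositely labeled samples whose features coincide from the first layer on. Along these groups, the Jacobians of any two consecutive layers multiply to zero. A perturbation of effective size $E$ therefore splits a group, and lowers the loss, by only $O(E^\kappa)$ with $\kappa>2$. We then add samples lying exactly on the margin, so that every perturbation costs at least $cE^\mu$. For $2<\mu<\kappa$, the cost exceeds the gain.

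## 6 Conclusions

Without a skip connection, the number of special neurons needed is $L-3$ for exponential neurons, logarithmic in $L$ for a fixed cusp, and one for a sufficiently sharp cusp. We have not settled the boundary case $p\lfloor(L-1)/2\rfloor=1$. Our lower bounds are worst-case over Assumptions 1–3, and a particular activation such as tanh may admit better bounds.

# Appendix

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Suppose layer $l-1$ has separation $\Delta$. A random choice yields a unit vector $u$ with $|u^\top(h_{l-1}(x_i)-h_{l-1}(x_1))|\ge c\Delta$ for all $i\ne1$, where $c$ depends only on $n$ and the width. Add
$$s\,u^\top(h_{l-1}(x)-h_{l-1}(x_1)),\qquad s\in[0,\varepsilon],$$
to the pre-activation of one neuron $a$ in layer $l$. This changes the parameters by $O(\varepsilon)$ and has no effect at $x_1$.

For $i\neq1$, the function $s\mapsto h_{l,a}(x_i)-h_{l,a}(x_1)$ is monotone, with slope at least $c\Delta$ in absolute value. For a small constant $c'$, its absolute value is therefore below $c'\varepsilon\Delta$ only on a set of length less than $\varepsilon/n$. Hence some $s$ gives layer $l$ separation $c'\varepsilon\Delta$. Repeating this layer by layer proves (i).

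If $W_{l+1}\ne0$, choose $a,a'$ with $W_{l+1}(a',a)\ne0$. The same argument applies to $z_{l+1,a'}(x_i)-z_{l+1,a'}(x_1)$. Since $\sigma'$ is bounded below on bounded sets, layer $l+1$ gets separation $c\varepsilon\Delta$. Applying this to $l=j,j+2,\dots$, with a single step at the end if needed, proves (ii). ∎

**Proof of Lemma 2.** Let $0<\eta\le1/2$, and subtract the sums at $\beta=t_1\mp\eta\Delta$. The term $i=1$ contributes $2\omega_1\eta^p\Delta^p$. By the mean value theorem, the other terms contribute at most
$$B|\omega_1|\cdot2\eta\Delta\cdot(\Delta/2)^{p-1}\le4B\eta|\omega_1|\Delta^p$$
in absolute value. Choose $\eta$ with $4B\eta\le\eta^p$. Then one of the two sums has absolute value at least $\eta^p|\omega_1|\Delta^p/2$. ∎

## B Proof of Theorem 1 and Proposition 2

The following conventions also apply in Appendix D. By Assumption 2, equal inputs have equal labels, so we merge them and treat the $x_i$ as distinct. Let $c_i(\theta)$ be the derivative of the total loss with respect to $f(x_i)$. By Assumption 1, it is enough to prove that $\xi^*$ is silent, $R(\xi^*)=0$, and all $c_i(\theta^*)$ vanish. We repeatedly use the following fact.

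**(F)** A point sufficiently close to a local minimum, and with the same loss, is also a local minimum.

Theorem 1 is the case $k=1$, $q=2$ of Proposition 2, so we prove the latter. Put $m=L-k-1$ and $r=\lceil m/2\rceil=\lfloor(L-k)/2\rfloor$.

**The neurons are silent.** Multiply the incoming weights and bias of the top special neuron by $s>0$, and its outgoing weights by $s^{-p}$. This preserves $\tilde f$ and multiplies that neuron's penalty by $s^q$. So its incoming weights and bias vanish, including $\alpha_{L-1}$. The same argument now applies to the special neuron below it, and so on.

Thus $\xi^*$ is silent, $R(\xi^*)=0$, and $\theta^*$ is a local minimum of the $C^2$ function $L_n$.

**A test perturbation.** Suppose $c_1(\theta^*)\ne0$. Take $\|\theta-\theta^*\|\lesssim\varepsilon$, a unit vector $u$, a bounded $\beta$ and a small $t>0$. Give the lowest special neuron the weights and bias $\pm t^{1/p}(u,-\beta)$, and set the links $\alpha_l$ to $\pm t^{1/p-1}$. Then
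$$g_{m+j}(x)=\tau_j\,\varphi_{p^j}(u^\top h_m(x)-\beta),\qquad \tau_j=\pm t\quad(1\le j\le k),$$
and the $k$ signs can be chosen freely. The penalty is $O(t^\nu)$, where $\nu=q/p$ if $k=1$ and $\nu=q(1-p)/p$ otherwise. In both cases $\nu>2$.

The unregularized loss is $C^2$ in $\tau$. Its Hessian in $\tau$ is $O(\|W_{L+1}\|)$, because the derivatives of $\tilde f$ in $\tau$ are linear in $W_{L+1}$. Its derivative in $\tau_k$ at $\tau=0$ is
$$\Psi=\sum_i\omega_i\,\varphi_{p^k}(u^\top h_m(x_i)-\beta),\qquad \omega_i=c_i(\theta)\,W_{L+1}D_L(x_i)\,o_{L-1}.$$
Choose the signs so that every first-order term is non-positive. Local minimality gives
$$t|\Psi|\lesssim\varepsilon^2+\|W_{L+1}\|t^2+t^\nu .\tag{1}$$
In both cases below, $u$ is chosen as in the proof of Lemma 1, and $\beta$ is given by Lemma 2 with exponent $p^k$.

**Case 1: $W^*_{L+1}\ne0$.** Let $j\le m$ be the largest index with $W_j^*=0$, or let $j=1$ if there is none. The layers below $j$ do not affect $f$. By Lemma 1(i) and (F), we may assume that layer $j-1$ has positive separation. By (F), we may also move $o_{L-1}$ so that $\omega_1\ne0$ at $\theta^*$.

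Lemma 1(ii) gives layer $m$ separation $c\varepsilon^r$, and Lemma 2 gives $|\Psi|\ge c\varepsilon^{p^kr}$. With $t=\varepsilon$, inequality (1) becomes $\varepsilon^{1+p^kr}\lesssim\varepsilon^2$. This contradicts $p^kr<1$.

**Case 2: $W^*_{L+1}=0$.** No hidden layer affects $f$, so we may assume that layer $m$ has positive separation. Fix a unit row vector $w$, and move $o_{L-1}$ so that $wD_L(x_1)o_{L-1}\ne0$. With $W_{L+1}=\varepsilon w$, Lemma 2 gives $|\Psi|\ge c\varepsilon$.

Take $t=\varepsilon^\gamma$ with $1/(\nu-1)<\gamma<1$. The left side of (1) is at least $c\varepsilon^{1+\gamma}$, while the right side is $o(\varepsilon^{1+\gamma})$. This is again a contradiction. ∎

## C Proof of Theorem 2

### C.1 Notations and Important Lemmas

Fix a silent minimizer $\xi^*$ of $R$ and a hinge exponent $\mu>2$, to be specified in C.4. Let $t\in(0,1)$ solve $2\ell'(-t)=\ell'(t)$. Let $J=1$; larger $J$ is used only at the end of C.4.

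**Groups.** Put $K=(L+1)(J+1)$ and $\mathcal X=[0,K+1]\times[-1,1]$. For $1\le i\le K$, group $i$ consists of the input $(i,1)$ with label $+1$ and the input $(i,-1)$ with label $-1$. Each of the last $J$ groups also contains $(i,0)$ with label $+1$. Let $\mathcal C_l$ be the set of inputs in the first $(l+1)(J+1)$ groups.

**The network.** Take
$$W_1^*=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad W_l^*=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}\ \ (2\le l\le L),\qquad W^*_{L+1}=(1,-1).$$
Consecutive matrices multiply to zero.

Let $s_0(x)$ be the first coordinate of $x$. For each layer $l$ we will choose polynomials $P_{l,1},P_{l,2}$ with positive derivatives on a neighborhood of the interval $s_{l-1}(\mathcal X)$, and put
$$s_l=P_{l,1}(s_{l-1})-P_{l,2}(s_{l-1}).$$
The graph of $\sigma$ is assembled from translates of these polynomial pieces. Each piece is placed above and to the right of the previous ones, and the pieces are joined smoothly with $\sigma'>0$. Suitable biases then give $h_{l,j}=P_{l,j}(s_{l-1})+\text{const}$ and $f=s_L$. This defines $\theta^*$.

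Such a polynomial can take any increasing values and any positive slopes at finitely many points. To see this, interpolate by a $C^1$ function with positive derivative, approximate it in $C^1$ by a polynomial, and correct the small errors by Hermite interpolation.

We impose three requirements for $1\le l\le L$:

- Both polynomials have slope $1$ at every group.
- $s_l=0$ on $\mathcal C_{l-1}$ and on the next group.
- On every later group $i$, $s_l=i$ if $l<L$, and $s_l=t$ if $l=L$.

In particular, each $s_l$ is a nonconstant polynomial in $s_0$.

**The size of a perturbation.** Here $z_l,h_l$ refer to $(\theta^*,\xi^*)$, while $\tilde z_l,\tilde h_l,g_l$ refer to a nearby point. All estimates hold in a small neighborhood of $(\theta^*,\xi^*)$, which we shrink finitely many times. The notation $o(\cdot)$ refers to convergence to that point.

Write $\operatorname{osc}_Y$ for the maximum minus the minimum over $Y$. Let $A_l=\operatorname{osc}_{\mathcal X}g_l$ and $\hat g_l=g_l/A_l$, with $\hat g_l=0$ if $A_l=0$. The deviations $e_l=\tilde z_l-z_l$ satisfy
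$$e_{l+1}=W^*_{l+1}(\tilde h_l-h_l)+n_{l+1},\qquad n_{l+1}=\Delta W_{l+1}\tilde h_l+\Delta b_{l+1}+o_lg_l,\tag{2}$$
where $\Delta$ denotes the change from $\theta^*$. With $x^\circ=(1,1)$, define
$$N_{l+1}=\|\Delta W_{l+1}\|+\|o_l\|A_l+\|n_{l+1}(x^\circ)\|,\qquad E_l=\sum_{j\le l}N_j,\qquad E=E_{L+1}.$$
Since $\xi^*$ is silent, $E=o(1)$.

**Lemma 3.** *One can choose the polynomials, and a finite set $\mathcal M$ of samples with new distinct inputs and $f(x)=y$, so that*
$$E\lesssim\rho:=\max\Big\{\max_{x\in\mathcal C_L}|e_{L+1}(x)|,\ \max_{(x,y)\in\mathcal M}\big(-y\,e_{L+1}(x)\big)\Big\},$$
*and so that, for $x,x'\in\mathcal X$ and $1\le l\le L$,*
$$|\hat g_l(x)-\hat g_l(x')|\lesssim\big(\|\tilde h_{l-1}(x)-\tilde h_{l-1}(x')\|+|\hat g_{l-1}(x)-\hat g_{l-1}(x')|\big)^p.\tag{3}$$

**Lemma 4.** *Under (a), (b) or (c), there is $\kappa>2$, depending only on $L,S,p$, such that $|\tilde f(x)-\tilde f(x')|\lesssim E^\kappa$ whenever $x,x'$ lie in the same group.*

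### C.2 Proof of Lemma 3

We build the layers in order, maintaining two properties.

- **(I$_l$)** For all $v,\alpha$, we have $\operatorname{osc}_{\mathcal C_l}(v^\top\tilde h_l+\alpha g_l)\ge c(\|v\|+|\alpha|A_l)$.
- **(II$_l$)** If $l<L$, there is a finite set $\mathcal T_{l+1}\subset\mathcal X$ with $E_{l+1}\lesssim\max_{\mathcal T_{l+1}}\|e_{l+1}\|$.

Both hold for $l=0$, with $\mathcal T_1=\mathcal C_0$, because $\mathcal C_0$ affinely spans $\mathbb R^2$. Suppose the layers below $l$ have been built.

**Step 1: estimates that do not depend on layer $l$.** If $l\in S$, then by (I$_{l-1}$) the pre-activation of $g_l$ has oscillation of order $\|v_l\|+|\alpha_l|A_{l-1}$, both on $\mathcal C_{l-1}$ and on $\mathcal X$. The upper inequality in Definition 1 gives (3), and the lower one gives
$$c_0|\alpha|A_l\le\operatorname{osc}_{\mathcal C_{l-1}}(\alpha g_l)\le\operatorname{osc}_{\mathcal X}(\alpha g_l)\le C_0|\alpha|A_l .\tag{4}$$
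For $l\notin S$, (3) and (4) are trivial.

Let $\gamma=p^L$. We use (2), (3) and the coordinatewise identity $\tilde h_j-h_j=e_j\int_0^1\sigma'(z_j+se_j)\,ds$. Each layer multiplies the Hölder exponent by at least $p$, so induction gives
$$\|e_l(x)\|\lesssim E_l,\qquad \|e_l(x)-e_l(x')\|\lesssim E_l\|x-x'\|^\gamma,\qquad|\hat g_l(x)-\hat g_l(x')|\lesssim\|x-x'\|^\gamma.\tag{5}$$
The constants in (3)–(5) depend only on the layers already built.

**Step 2: values at the groups.** List the distinct values of $s_{l-1}$ on the groups in increasing order. At these points prescribe $P_{l,2}=m$ and $P_{l,1}=m+s_l$, where the numbers $m$ grow fast enough that both lists increase. When $l=L$, the inputs of $\mathcal M$ are chosen first, as described in Step 4, and are included in this list.

Let $B$ be the oscillation of $m$ on $\mathcal C_{l-1}$. The first group outside $\mathcal C_{l-1}$ comes after all of $\mathcal C_{l-1}$ in the list. We can therefore make its value of $m$ exceed the largest value on $\mathcal C_{l-1}$ by a number $G>C_0B/c_0$.

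To check (I$_l$), let $M$ be its left side, and put $Q=|\alpha|A_l$ and $w=v_1+v_2$. On the groups, $v^\top h_l=v_1s_l+wm+\text{const}$. Apply (4), first on $\mathcal C_{l-1}$ and then across the jump $G$:
$$c_0Q\le M+B|w|+o(\|v\|),\qquad G|w|\le M+C_0Q+o(\|v\|).$$
Hence $Q+|w|\lesssim M+o(\|v\|)$. The second group outside $\mathcal C_{l-1}$ lies in $\mathcal C_l$ and has $s_l\ne0$, so $|v_1|$ obeys the same bound. This proves (I$_l$).

Applying (I$_l$) to each coordinate of $n_{l+1}$ gives $N_{l+1}\lesssim\max_{\mathcal C_l}\|n_{l+1}\|$. The slopes at the groups equal $1$, so (2) and (5) imply
$$E_{l+1}\le C\big(\max_{\mathcal C_l}\|e_{l+1}\|+E_l\big).\tag{6}$$
This constant depends on layer $l$ only through its values at the groups.

**Step 3: slopes, when $l<L$.** For each $x\in\mathcal T_l$, pick $x^0,x^1,x^2\in\mathcal X$ within distance $\tau$ of $x$. Since $s_{l-1}$ is a nonconstant polynomial, we can make all their values of $s_{l-1}$ distinct from one another and from those of the groups.

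At these points, give $P_{l,j}$ the values of the piecewise linear interpolant of the data in Step 2, extended with slope $1$. Prescribe the slope pairs $(P'_{l,1},P'_{l,2})=(1,1),(2,1),(1,2)$ at $x^0,x^1,x^2$ respectively. Now fix the two polynomials.

At each new point, (2) reads
$$e_{l+1,1}=P'_{l,1}e_{l,1}-P'_{l,2}e_{l,2}+n_{l+1,1}+o(E_l).$$
By (5) and the choice of values, both $e_l$ and $n_{l+1}$ vary by at most $(C\tau^\gamma+o(1))E_{l+1}$ within a triple. Subtracting the equation at $x^0$ from those at $x^1$ and $x^2$ gives
$$\|e_l(x)\|\le C\max_j\|e_{l+1}(x^j)\|+(C\tau^\gamma+o(1))E_{l+1},$$
with $C$ independent of $\tau$. Let $\mathcal T_{l+1}$ consist of $\mathcal C_l$ and all the new points. For small $\tau$, this inequality, (II$_{l-1}$) and (6) prove (II$_l$).

**Step 4: slopes, when $l=L$.** For each $x\in\mathcal T_L$, $j\in\{1,2\}$ and $y\in\{-1,1\}$, pick an input $x^{j,y}$ close to $x$, again with a new value of $s_{L-1}$. The samples $(x^{j,y},y)$ form $\mathcal M$. By (II$_{L-1}$) and (5), we can choose them so close that the following holds. For every perturbation, there are $x$ and $j$ for which $e_{L,j}$ has the same sign at $x^{j,1}$ and $x^{j,-1}$, and absolute value at least $cE_L$ at both.

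In Step 2, prescribe $s_L=y$ at $x^{j,y}$. At that point give $P_{L,j}$ a large slope $\Lambda$, and give the other polynomial slope $1$. Then
$$e_{L+1}(x^{j,y})=(-1)^{j+1}\Lambda\,e_{L,j}(x^{j,y})+O(E).$$
After shrinking the neighborhood, the constant in $O(E)$ does not depend on $\Lambda$. One of the two labels therefore gives $\rho\ge c\Lambda E_L-CE$. Together with (6), this yields $E\le C\rho+CE/\Lambda$. A large $\Lambda$ completes the proof. ∎

### C.3 Proof of Lemma 4

Put $\zeta_l=\tilde z_l(x)-\tilde z_l(x')$ and $\zeta_0=x-x'$. Define
$$Z_l=\|\zeta_l\|,\qquad H_l=|\hat g_l(x)-\hat g_l(x')|,\qquad M_l=Z_l+H_l .$$
For $l\ge1$ we have $z_l(x)=z_l(x')$, so $Z_l\lesssim E$. The slopes at the groups equal $1$, which gives
$$\zeta_{l+1}=W^*_{l+1}\zeta_l+O(EM_l)\qquad(l\ge1).$$
Using $W^*_{l+2}W^*_{l+1}=0$ and (3), we obtain
$$Z_{l+2}\lesssim E(M_l+M_{l+1})\ \ (l\ge1),\qquad Z_{l+1}\lesssim M_l,\qquad H_{l+1}\lesssim M_l^{\,p}.\tag{7}$$
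Also, $H_l=0$ for $l\notin S$. We must bound $Z_{L+1}$.

**(a)** Let $S=\{m\}$. By (7), $Z_l\lesssim E^{\lceil l/2\rceil}$ for $l\le m$, and $H_m\lesssim E^{p\lceil(m-1)/2\rceil}$. Continuing the recursion gives
$$Z_{L+1}\lesssim E^{\lceil(L+1)/2\rceil}+E^{\,p\lceil(m-1)/2\rceil+\lceil(L+1-m)/2\rceil}.$$
The first exponent is at least $3$. The second exceeds $2$ for every position $m$:

- If $m=1$, it equals $\lceil L/2\rceil\ge3$.
- If $2\le m\le L-2$, it is at least $p+2$.
- If $m\ge L-1$, it is at least $p\lfloor(L-1)/2\rfloor+1>2$.

**(b)** Here $M_{l+1}\lesssim M_l$ for all $l$. At least three of the layers $1,\dots,L-1$ lie outside $S$, so two of them satisfy $j+2\le j'\le L-1$. From layer $j$ on, $M_l\lesssim E$. Thus $M_{j'}=Z_{j'}\lesssim E^2$, and this bound persists in later layers. Hence $Z_{L+1}\lesssim E^3$.

If $k\le L-6$, there are three such layers at mutual distance at least two, and the same argument gives $Z_{L+1}\lesssim E^4$.

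**(c)** Some run of $g\ge(L-k)/(k+1)$ consecutive layers avoids $S$. At its last layer, $M_l\lesssim E^{g/2}$. Each later special neuron multiplies the exponent by $p$, and the other layers preserve it. So we may take $\kappa=p^kg/2>2$. ∎

### C.4 Proof of Theorem 2

Take $\kappa$ from Lemma 4 and carry out the construction with any $\mu\in(2,\kappa)$. The dataset consists of the groups and $\mathcal M$.

**Local minimality.** On each group, the derivatives $-y\ell'(-yf(x))$ sum to zero, by the choice of the output $0$ or $t$. By Lemma 4, the first-order change of the group's loss is therefore $O(E^\kappa)$. Since $\ell''>0$ near $0$ and $\pm t$, the second-order change is at least $c\sum e_{L+1}(x)^2$, summed over the group.

A sample in $\mathcal M$ has zero loss at $(\theta^*,\xi^*)$, and loss $\max\{-ye_{L+1}(x),0\}^\mu$ after the perturbation. The regularizer cannot decrease. By Lemma 3,
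$$\tilde L_n(\theta,\xi)-\tilde L_n(\theta^*,\xi^*)\ \ge\ c\rho^\mu-CE^\kappa\ \ge\ c'E^\mu-CE^\kappa\ \ge\ 0$$
near $(\theta^*,\xi^*)$. Every group contains a misclassified sample.

**Realizability.** Choose $w$ so that the numbers $w^\top x_i$ are distinct. Append to $\sigma$ two more increasing pieces whose difference equals $y_i$ at $w^\top x_i$. This does not affect the analysis above.

A first layer that uses these pieces has $h_{1,1}(x_i)-h_{1,2}(x_i)=y_i$. Pass this value through one neuron in each later layer. The two labels stay distinct, so the output layer can be chosen to give $f(x_i)=y_i$. Thus Assumption 2 holds, and the minimum of $\tilde L_n$ equals $R(\xi^*)<\tilde L_n(\theta^*,\xi^*)$. ∎

**Several exponential neurons per layer.** Suppose each layer in $S$ has at most $J$ exponential neurons, and $R$ is minimal whenever their outgoing weights vanish. Choose $\xi^*$ with zero outgoing weights, so that the $j$-th special neuron of layer $l$ computes $e^{js_{l-1}}$. Treat $g_l$ and $\alpha$ as vectors, and set $A_l=1$ for $l\in S$.

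Then (3) holds with $p=1$, because the exponential is locally Lipschitz. On $\mathcal C_{l-1}$, the function $s_{l-1}$ takes $J+1$ distinct values, at which $1,e^s,\dots,e^{Js}$ are linearly independent. This gives (4), by continuity. Apart from continuity, the proof uses the special neurons only through (3) and (4). So Theorem 2(b) holds in this setting as well.

## D Proof of Proposition 1

Adding $s$ to $\beta_l$, while multiplying $o_l$ and $\alpha_{l+1}$ by $e^{-s}$, preserves $\tilde f$. Hence every $o_l$ vanishes at a local minimum.

The other special weights then have no effect on the loss. By (F), the optimality conditions hold on an open set of these weights. Each identity below is analytic in them, so it holds for all their values. As in [3, 4], we use that the functions $e^{v^\top x}$ span all functions on a finite set. Thus an identity $\sum_ia_ig_1(x_i)=0$, valid for all $v_1$, forces every $a_i$ to vanish.

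Call a sample *active* if $c_i\ne0$, and suppose $x_1$ is active. Since $\ell'\ge0$, we have $\ell''=0$ wherever $\ell'=0$. The Hessian of $R$ also vanishes. So the Hessian of $\tilde L_n$ is
$$Q(A,B)=\sum_{i\text{ active}}\big(\ell_i''\,\partial_A\tilde f(x_i)\,\partial_B\tilde f(x_i)+c_i\,\partial_A\partial_B\tilde f(x_i)\big),$$
where $\ell_i''$ is the second derivative of the total loss in $f(x_i)$. It is positive semidefinite, so $Q(A,A)=0$ implies $Q(A,\cdot)=0$. Throughout, $B$ is the direction that moves $o_1$ along an arbitrary vector $u$.

**Case 1: $W_3\ne0$ and $W_{L+1}\ne0$.** Write $f=\Gamma(z_3)$ and $\delta=\nabla_{z_L}f=D_LW_{L+1}^\top$. The vector $\delta$ is a nowhere vanishing function of $z_3$.

The chain of special neurons in layers $4,\dots,L-1$ can compute
$$g_{L-1}=\exp\big(\alpha\,\psi(v^\top h_3)\big)\tag{8}$$
for arbitrary $\alpha$ and $v$. Here $\psi$ is an iterated exponential, or the identity if $L=5$, so $\psi'>0$. These functions span all functions on the finitely many values of $z_3$.

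Stationarity in $o_{L-1}$ gives $\sum_ic_ig_{L-1}(x_i)\delta(x_i)=0$. Hence the $c_i$ sum to zero over each class of samples with equal $z_3$. Stationarity in $o_1$ gives $W_3^\top\nabla\Gamma=0$ at every active sample. In particular, $\partial_B\tilde f=0$ there.

Let $A$ move $b_3$ along $W_3w$, for an arbitrary vector $w$. Then $\partial_A\tilde f=0$ at active samples, and $\partial_A^2\tilde f$ is constant on each class. So $Q(A,A)=0$, and therefore
$$0=Q(A,B)=\sum_ic_ig_1(x_i)\,w^\top W_3^\top\nabla^2\Gamma\,W_3D_2u ,$$
with the matrices evaluated at $x_i$. It follows that $W_3^\top\nabla^2\Gamma\,W_3=0$ at every active sample. Together with $W_3^\top\nabla\Gamma=0$, this gives $\partial_B^2\tilde f=0$ there. Thus $Q(B,B)=0$.

Let $A'$ move $o_{L-1}$ along a vector $u'$ with $\delta(x_1)^\top u'\ne0$. The identity $Q(B,A')=0$ gives
$$W_3^\top\nabla_{z_3}\big(g_{L-1}\,\delta^\top u'\big)=0\quad\text{at }x_1 .$$
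Use (8) with $\alpha=0$ and then with $\alpha=1$. We obtain $W_3^\top D_3v=0$ for every $v$, which contradicts $W_3\ne0$.

**Case 2: $W_m=0$ for $m=3$ or $m=L+1$.** Perturb the other matrices $W_l$ with $l\ge3$, adjusting the biases so that the pre-activations at $x_1$ stay fixed. The constant function $f$ does not change, because all samples agree from layer $m$ on. By (F) and a generic choice, we may assume that $X=\partial h_{m-1}/\partial z_2$ and $\delta_m=\nabla_{z_m}f$ are both nonzero at $x_1$.

The output is constant along $B$, so $Q(B,B)=0$. Pairing $B$ with an arbitrary change $V$ of $W_m$ gives
$$\sum_ic_ig_1(x_i)\,\delta_m^\top VX(x_i)\,u=0 .$$
Hence $\delta_m^\top VX(x_1)u=0$ for all $V$ and $u$, which is impossible.

So no sample is active, and the proposition follows. ∎
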